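\documentclass{article}
\usepackage[hscale=0.7,vscale=0.75]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Short Proofs for Adversarial Contextual Bandits with Risk Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit adversarial contextual bandits in which every arm carries a cost and a risk, and the average risk must stay below a threshold. For $K$ arms, $N$ experts and $T$ rounds, Sun, Dey and Kapoor proved that their algorithm EXP4.R has expected regret $O(\sqrt{TK\ln N})$ and expected excess risk $O(T^{3/4}(K\ln N)^{1/4})$. We give a short, self-contained proof for the same algorithm and parameters, with explicit constants for every $T$ and no saddle-point argument. We then show that a different update of the multiplier makes the guarantee easier still. Beyond the usual EXP4 calculation, that proof rests on one fact: averaging two numbers preserves their sum and does not decrease their product. It also lowers the excess risk to $O(\sqrt{TK\ln N}\,\ln T)$. Finally, we obtain the original pair of rates with high probability.
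\end{abstract}

\section{Introduction}
In the \emph{adversarial contextual bandit} problem, a learner sees a context, pulls an arm and observes the cost of that arm only. With $K$ arms and $N$ experts, EXP4 \citep{auer} has regret $O(\sqrt{TK\ln N})$ over $T$ rounds. \citet{sun} attached an adversarial risk to each arm and asked the learner to keep its average risk below a threshold. Their main result (their Theorem~4.2) is that EXP4.R keeps the regret of EXP4 while its cumulative excess risk is $O(T^{3/4}(K\ln N)^{1/4})$. Their proof follows the regularized Lagrangian method of \citet{mahdavi}, which had also been combined with exponential weights by \citet{lewa}. It reduces the problem to constrained mirror descent, adds a primal and a dual regret bound, cancels the squared multipliers for large $T$, and optimizes over the dual comparator.

Later work has analyzed such multipliers by the drift method of \citet{neely}. In the full information setting, \citet{sinha} gave a short proof of $O(\sqrt T)$ regret and $O(\sqrt T\ln T)$ violation, in which an exponential potential absorbs the regret of the underlying learner. They need a monotone multiplier and obtain it by clipping the constraint at zero. Clipping the observed excess risk does not work here, because a mixture of safe and unsafe arms can be feasible and still have positive clipped risk in every round. For convex problems with gradient feedback, \citet{yu} and \citet{aggarwal} handle signed constraint values by combining an exponential potential, adaptive step sizes and an adaptive dual regularizer, whose total must then be bounded separately. \citet{sarkar} use the drift method for contextual bandits under a realizability assumption, which is not made here.

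This paper separates the theorem of \citet{sun} into the standard EXP4 inequality (Lemma~\ref{lem:exp4}) and a deterministic fact about the multiplier. For EXP4.R, the latter follows from summing the update and summing its square (Lemma~\ref{lem:damped}). This is a drift argument in the sense of \citet{neely}. It keeps the cancellation of squared multipliers from the original proof, but it needs no Lagrangian, mirror descent, dual comparator or assumption that $T$ is large. The result is their theorem exactly as stated (Theorem~\ref{thm:main}).

The cancellation can be removed too if we may choose the multiplier. We treat it as a gambler's stake on the excess risk, and move part of the stake into savings whenever it sets a record. The savings are monotone even though the multiplier is not, so the absorption argument of \citet{sinha} applies with neither clipping nor a regularizer. This gives a second proof of the same rates, with a much smaller excess risk (Theorem~\ref{thm:savings}). The stake is the wealth process of coin betting \citep{orabona}, and coin betting was used for Lagrange multipliers by \citet{jain}. Securing part of a running maximum is a known device in game-theoretic probability \citep{dawid}. To our knowledge, its use in place of a dual regularizer is new.

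Sec.~\ref{sec:pre} fixes the setting. Sec.~\ref{sec:online} studies the two multiplier rules and involves no probability. Sec.~\ref{sec:bandits} proves the bandit theorems and extends the analysis to high-probability bounds.

\section{Preliminaries}\label{sec:pre}
\subsection{Definitions}
We write $x^+=\max\{x,0\}$, $v[i]$ for the $i$th entry of a vector, and $\Delta(S)$ for the distributions on a finite set $S$. Rounds are numbered $1,\dots,T$, and $\sum_t$ runs over all of them. The symbol $\E_t$ denotes expectation given the arms pulled before round $t$.

\subsection{Contextual Bandits with Risk Constraints}
The environment fixes arbitrary contexts $s_t$, costs $c_t\in[0,1]^K$ and risks $r_t\in[0,1]^K$. In round $t$ the learner sees $s_t$, pulls an arm $a_t$, and observes $c_t[a_t]$ and $r_t[a_t]$. It knows a threshold $\beta\in[0,1]$ and a set $\Pi$ of $N$ experts. Expert $i$ recommends a distribution $\pi_i(s_t)\in\Delta([K])$. We make the same feasibility assumption as \citet{sun}.

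\begin{assumption}\label{ass}
The set $\mathcal P=\{w\in\Delta(\Pi):\sum_i w[i]\,\pi_i(s_t)^\top r_t\le\beta\text{ for all }t\}$ is nonempty.
\end{assumption}

Let $w^*\in\mathcal P$ have the least total cost, and define
\[
g_t=r_t[a_t]-\beta,\qquad V=\sum_t g_t,\qquad
\Reg=\sum_t\Big(c_t[a_t]-\sum_i w^*[i]\,\pi_i(s_t)^\top c_t\Big).
\]
Note that $|\Reg|\le T$ and $V\le T$. The averaged quantities of \citet{sun} are $\bar R_c=\E[\Reg]/T$ and $\bar R_r=\E[V]/T$. We take $N\ge2$, since following a single feasible expert gives $\bar R_c=0$ and $\bar R_r\le0$.

\section{Online Learning of the Multiplier}\label{sec:online}
The learner will minimize cost plus $\lambda_t$ times risk. This bounds $\Reg+\sum_t\lambda_tg_t$ from above, so we need a lower bound on $\sum_t\lambda_tg_t$. In this section $g_1,\dots,g_T$ is any bounded real sequence with sum $V$.

\subsection{Algorithms}
The \emph{damped rule} is the one used by EXP4.R. Given $\mu,\delta>0$, it sets $\lambda_1=0$ and
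\begin{equation}\label{eq:damped}
\lambda_{t+1}=\big(\lambda_t+\mu(g_t-\delta\mu\lambda_t)\big)^+.
\end{equation}
The \emph{savings rule} keeps a stake $\lambda_t$ and savings $m_t$, starting from $\lambda_1=m_1=1$. Given $\eta>0$, it computes $\lambda_t'=\lambda_t(1+\eta g_t)$, and averages the two accounts if the stake has overtaken the savings:
\begin{equation}\label{eq:savings}
(\lambda_{t+1},m_{t+1})=
\begin{cases}
(\lambda_t',\,m_t)&\text{if }\lambda_t'\le m_t,\\[2pt]
\big(\frac{\lambda_t'+m_t}{2},\,\frac{\lambda_t'+m_t}{2}\big)&\text{otherwise.}
\end{cases}
\end{equation}

\subsection{Analysis of the Two Rules}
\begin{lemma}\label{lem:damped}
Suppose that all $g_t$ lie in an interval $I\ni0$ of length $b$, and that $\delta\mu^2\le1$. Then the damped rule satisfies
\[
\sum_t\lambda_tg_t\ \ge\ \frac{\delta\mu}{2}\sum_t\lambda_t^2+\frac{(V^+)^2}{2(1/\mu+\delta\mu T)}-\frac{\mu b^2T}{2}.
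\]
\end{lemma}
\begin{proof}
By \eqref{eq:damped}, $\delta\mu\lambda_{t+1}$ is the positive part of a convex combination of $\delta\mu\lambda_t$ and $g_t$. So $\delta\mu\lambda_t\in I$ for all $t$, and $h_t=g_t-\delta\mu\lambda_t$ has $|h_t|\le b$. Summing $\lambda_{t+1}\ge\lambda_t+\mu h_t$ and $\lambda_{t+1}^2\le\lambda_t^2+2\mu\lambda_th_t+\mu^2b^2$ gives, respectively,
\[
V\le\frac{\lambda_{T+1}}{\mu}+\delta\mu\sum_t\lambda_t,
\qquad
\sum_t\lambda_tg_t\ge\frac{\lambda_{T+1}^2}{2\mu}+\delta\mu\sum_t\lambda_t^2-\frac{\mu b^2T}{2}.
\]
By Cauchy--Schwarz, the first inequality implies $(V^+)^2\le(1/\mu+\delta\mu T)\big(\lambda_{T+1}^2/\mu+\delta\mu\sum_t\lambda_t^2\big)$. Substitute this into the second.
\end{proof}

\begin{lemma}\label{lem:savings}
Suppose that $|g_t|\le1$ and $\eta\le1/2$. Under the savings rule, $0<\lambda_t\le m_t$, the sequence $m_t$ is nondecreasing, and $m=m_{T+1}$ satisfies
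\[
\sum_t\lambda_tg_t\ge\frac{m-2}{\eta},\qquad V\le\frac{2\ln m}{\eta}+\eta T.
\]
\end{lemma}
\begin{proof}
The first two claims are immediate from \eqref{eq:savings}. Averaging two numbers preserves their sum and does not decrease their product. Hence
\[
m\le m+\lambda_{T+1}=2+\eta\sum_t\lambda_tg_t,\qquad
m^2\ge m\lambda_{T+1}\ge\prod_t(1+\eta g_t)\ge e^{\eta V-\eta^2T},
\]
where the last step uses $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.
\end{proof}

Lemma~\ref{lem:damped} also yields the full information theorem of \citet{sun}. We do not need that theorem below, and record the deduction in Appendix~\ref{app:omd}.

\section{Contextual Bandits with Risk Constraints}\label{sec:bandits}
\subsection{Algorithm}
Alg.~\ref{alg} is EXP4 run on the losses $c_t+\lambda_tr_t$. With the damped rule and a constant rate $\mu_t=\mu$ it is exactly EXP4.R: our $\hat x_t$ is the vector $\hat y_t+\lambda_t\hat z_t$ of \citet{sun}. With the savings rule and $\mu_t=\mu/m_t$ we call it EXP4.S (EXP4 with Savings).

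\begin{algorithm}[ht]
\caption{EXP4 with a Risk Multiplier}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} experts $\Pi$, and a rule for the multipliers $\lambda_t$ and rates $\mu_t$.
\STATE Let $L_0=0\in\mathbb R^N$.
\FOR{$t=1$ to $T$}
\STATE Form the distribution $w_t[i]\propto\exp(-\mu_tL_{t-1}[i])$.
\STATE See $s_t$ and pull $a_t\sim p_t=\sum_iw_t[i]\,\pi_i(s_t)$.
\STATE Let $\ell_t=c_t[a_t]+\lambda_tr_t[a_t]$ and $\hat x_t[i]=\ell_t\,\pi_i(s_t)[a_t]/p_t[a_t]$.
\STATE Let $L_t=L_{t-1}+\hat x_t$, and pass $g_t=r_t[a_t]-\beta$ to the rule to get $\lambda_{t+1},\mu_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of EXP4.R}
The next lemma is the standard EXP4 calculation \citep[see][Chapter~4]{bcb}. We include its proof for completeness.

\begin{lemma}\label{lem:exp4}
Suppose that $\lambda_t\ge0$ and $\mu_t>0$ are determined before round $t$, and that $\mu_t$ is nonincreasing. Under Assumption~\ref{ass},
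\[
\E\Big[\Reg+\sum_t\lambda_tg_t\Big]\le\E\Big[\frac{\ln N}{\mu_T}+\frac K2\sum_t\mu_t(1+\lambda_t)^2\Big].
\]
\end{lemma}
\begin{proof}
Let $F_t(\theta)=-\frac1\theta\ln\big(\frac1N\sum_ie^{-\theta L_t[i]}\big)$. From $-\ln z\ge1-z$ and $1-e^{-x}\ge x-x^2/2$ for $x\ge0$,
\[
F_t(\mu_t)-F_{t-1}(\mu_t)=-\frac1{\mu_t}\ln\sum_iw_t[i]e^{-\mu_t\hat x_t[i]}
\ge\sum_iw_t[i]\Big(\hat x_t[i]-\frac{\mu_t}{2}\hat x_t[i]^2\Big).
\]
We have $F_0=0$, and $F_t(\mu_t)\le F_t(\mu_{t+1})$ by the power mean inequality. Summing over $t$ therefore gives
\begin{equation}\label{eq:hedge}
\sum_t\sum_iw_t[i]\Big(\hat x_t[i]-\frac{\mu_t}{2}\hat x_t[i]^2\Big)\le F_T(\mu_T)\le\min_iL_T[i]+\frac{\ln N}{\mu_T}.
\end{equation}
Now $\sum_iw_t[i]\hat x_t[i]=\ell_t$, and $\sum_iw_t[i]\hat x_t[i]^2\le\ell_t^2/p_t[a_t]$ because $\hat x_t[i]\le\ell_t/p_t[a_t]$. Since $\ell_t\le1+\lambda_t$ and $\min_iL_T[i]\le w^{*\top}L_T$, we get
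\[
\sum_t\big(\ell_t-w^{*\top}\hat x_t\big)\le\frac{\ln N}{\mu_T}+\sum_t\frac{\mu_t(1+\lambda_t)^2}{2p_t[a_t]}.
\]
Take expectations. On the right, $\E_t[1/p_t[a_t]]\le K$. On the left, $\E_t\hat x_t[i]=\pi_i(s_t)^\top(c_t+\lambda_tr_t)$, so $w^*\in\mathcal P$ gives $\E_t[w^{*\top}\hat x_t]\le\sum_iw^*[i]\,\pi_i(s_t)^\top c_t+\lambda_t\beta$.
\end{proof}

We can now prove the main theorem of \citet{sun}.

\begin{theorem}\label{thm:main}
Let $\mu=\sqrt{\ln N/(T(K+4))}$, $\delta=3K$ and $A=\sqrt{T(K+4)\ln N}$. Under Assumption~\ref{ass}, for every $T\ge1$, EXP4.R satisfies $\E[\Reg]\le2A$ and $\E[V]\le6\sqrt{AT}$. In particular,
\[
\bar R_c=O\big(\sqrt{K\ln N/T}\big),\qquad\bar R_r=O\big(T^{-1/4}(K\ln N)^{1/4}\big).
\]
\end{theorem}
\begin{proof}
Both bounds are trivial if $A>T$, so let $A\le T$. Then $\delta\mu^2\le3\ln N/T\le3/(K+4)<1$, and Lemma~\ref{lem:damped} applies with $I=[-\beta,1-\beta]$ and $b=1$. Also $1/\mu+\delta\mu T\le A/\ln2+3A\le5A$. Insert that lemma into Lemma~\ref{lem:exp4}. Since $\frac K2(1+\lambda_t)^2\le K+\frac\delta2\lambda_t^2$, the multipliers drop out and leave
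\[
\E[\Reg]+\frac{\E[(V^+)^2]}{10A}\le\frac{\ln N}{\mu}+\Big(K+\frac12\Big)\mu T\le2A.
\]
This gives the regret bound. As $\Reg\ge-T$, it also gives $\E[(V^+)^2]\le30AT$, and so $\E[V]\le\sqrt{30AT}$.
\end{proof}

\subsection{Analysis of EXP4.S}
With the savings rule there are no squares to cancel. The right side of Lemma~\ref{lem:exp4} is at most a multiple of the savings, and the gambler's winnings pay for it. Lemma~\ref{lem:damped} is not used.

\begin{theorem}\label{thm:savings}
Let $A=\sqrt{TK\ln N}$, $\mu=\sqrt{\ln N/(TK)}$ and $\eta=1/(4A)$. Under Assumption~\ref{ass}, for every $T\ge1$, EXP4.S satisfies
\[
\E[\Reg]\le7A,\qquad\E[V]\le A+8A\ln(8+T/A).
\]
\end{theorem}
\begin{proof}
As $A^2\ge T\ln2\ge T/4$, we have $\eta\le1/2$ and $\eta T\le A$. Since $1+\lambda_t\le2m_t$ and $m_t\le m$, the right side of Lemma~\ref{lem:exp4} is at most $(\ln N/\mu+2K\mu T)\,\E[m]=3A\,\E[m]$. By Lemma~\ref{lem:savings}, $\sum_t\lambda_tg_t\ge4A(m-2)$. Therefore
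\[
\E[\Reg]+A\,\E[m]\le8A.
\]
Now $m\ge1$ gives the regret bound, and $\Reg\ge-T$ gives $\E[m]\le8+T/A$. Finally $V\le A+8A\ln m$ by Lemma~\ref{lem:savings}, and Jensen's inequality completes the proof.
\end{proof}

These bounds imply the rates of Theorem~\ref{thm:main} for all $T$, $K$ and $N$. If $T\ge A$, then $\ln(8+T/A)\le3\sqrt{T/A}$, so $\E[V]\le25\sqrt{AT}=25\,T^{3/4}(K\ln N)^{1/4}$. If $T<A$, then $V\le T\le\sqrt{AT}$.

\subsection{Extension To High-Probability Bounds}
For each $\epsilon\in(0,1/2)$, the algorithm EXP4.P.R of \citet{sun} has regret of order $T^{(1+\epsilon)/2}$ and excess risk of order $T^{1-\epsilon/2}$ with high probability. They ask whether $T^{1/2}$ and $T^{3/4}$ can be attained together. Lemma~\ref{lem:damped} holds on every sample path, so only Lemma~\ref{lem:exp4} needs a replacement. We use implicit exploration \citep{kocak,neu}, scaled by the observed loss:
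\begin{equation}\label{eq:ix}
\tilde x_t[i]=\frac{\ell_t\,\pi_i(s_t)[a_t]}{p_t[a_t]+\mu\ell_t}.
\end{equation}

\begin{theorem}\label{thm:hp}
Let $\nu\in(0,1)$, $\Lambda=\ln(2N/\nu)$ and $A=\sqrt{TK\Lambda}$. Run EXP4.R with $\tilde x_t$ in place of $\hat x_t$, and with $\mu=\sqrt{\Lambda/(TK)}$ and $\delta=6K$. Under Assumption~\ref{ass}, with probability at least $1-\nu$,
\[
\Reg\le7A,\qquad V\le11\sqrt{AT}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:hp}.

\section{Conclusion}
The guarantee of EXP4.R follows from the EXP4 inequality and two telescoping sums. A multiplier with savings gives the same regret by a shorter argument and brings the expected excess risk within a logarithm of $\sqrt{TK\ln N}$. Both algorithms keep one weight per expert, and both control the signed excess risk. We have not determined the optimal logarithmic factor in Theorem~\ref{thm:savings}.

\appendix
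\section*{Appendix}
Neither section below is needed for Theorem~\ref{thm:main} or Theorem~\ref{thm:savings}.

\section{The Full Information Setting}\label{app:omd}
Theorem~3.1 of \citet{sun} concerns convex losses $\phi_t$ and convex constraints $f_t$ on a convex set. All gradients have dual norm at most $G$, $|f_t|\le D$, and the comparator $x^*$ has $f_t(x^*)\le0$ for all $t$. The mirror map is $\alpha$-strongly convex, with Bregman divergence at most $B$. The algorithm runs mirror descent with step $\mu$ on $\psi_t=\phi_t+\lambda_tf_t$, and applies the damped rule to $g_t=f_t(x_t)$. Its parameters are $\delta=2G^2/\alpha$ and $\mu=\sqrt{B/(T(D^2+G^2/\alpha))}$.

The standard mirror descent bound \citep[Theorem~4.2 and Eq.~4.10]{bubeck} is
\[
\sum_t\big(\psi_t(x_t)-\psi_t(x^*)\big)\le\frac B\mu+\frac{\mu}{2\alpha}\sum_t\|\nabla\psi_t(x_t)\|_*^2.
\]
With $R=\sum_t(\phi_t(x_t)-\phi_t(x^*))$, it gives $R+\sum_t\lambda_tg_t\le B/\mu+\frac{\delta\mu}{2}\sum_t(1+\lambda_t^2)$. For $T\ge2B$ we have $\delta\mu^2\le1$, so Lemma~\ref{lem:damped} with $b=2D$ yields
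\[
R+\frac{(V^+)^2}{2(1/\mu+\delta\mu T)}\le\frac B\mu+\mu T\Big(\frac{G^2}{\alpha}+2D^2\Big)=O(\sqrt T).
\]
Thus $R\le O(\sqrt T)$. The losses are assumed bounded, so $R\ge-O(T)$, and hence $V\le O(T^{3/4})$.

\section{Proof of Theorem~\ref{thm:hp}}\label{app:hp}
\begin{proof}
Both bounds are trivial if $T\le3A$, so let $T>3A$, that is, $T>9K\Lambda$. Then $\delta\mu^2=6\Lambda/T<1$ and $\mu<1/3$. The proof of Lemma~\ref{lem:damped} shows that $\delta\mu\lambda_t\le1$, so $\mu\ell_t\le\mu+1/\delta<1$.

Let $D_t=\mu^2\ell_t^2/(p_t[a_t]+\mu\ell_t)$. From \eqref{eq:ix},
\[
\mu\sum_iw_t[i]\tilde x_t[i]=\mu\ell_t-D_t,\qquad
\mu^2\sum_iw_t[i]\tilde x_t[i]^2\le\frac{\mu^2\ell_t^2\,p_t[a_t]}{(p_t[a_t]+\mu\ell_t)^2}\le D_t.
\]
Inequality \eqref{eq:hedge} used only that the estimates are nonnegative. So for every $i$,
\begin{equation}\label{eq:path}
\mu\sum_t\ell_t\le\mu\sum_t\tilde x_t[i]+\ln N+\frac32\sum_tD_t.
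\end{equation}

Suppose that $Y_t$ and $U_t\ge0$ are determined by the end of round $t$, and that $Y_t\le U_t/(1+U_t)$. Since $u/(1+u)\le\ln(1+u)$, we have $\E_te^{Y_t}\le1+\E_tU_t\le e^{\E_tU_t}$. Hence $\exp\sum_t(Y_t-\E_tU_t)$ has mean at most one. By Markov's inequality, $\sum_tY_t\le\sum_t\E_tU_t+\Lambda$ except with probability $\nu/(2N)$. We apply this to $N+1$ pairs.
\begin{itemize}
\item For each $i$, take $Y_t=\mu\tilde x_t[i]$ and $U_t=\mu\hat x_t[i]$. The hypothesis holds because $\pi_i(s_t)[a_t]\le1$. Here $\E_tU_t=\mu\,\pi_i(s_t)^\top(c_t+\lambda_tr_t)$.
\item Take $Y_t=D_t$ and $U_t=\mu^2\ell_t^2/p_t[a_t]$. The hypothesis holds because $\mu\ell_t\le1$. Here $\E_tU_t\le2K\mu^2(1+\lambda_t^2)$.
\end{itemize}
With probability at least $1-\nu$, all $N+1$ bounds hold. Insert them into \eqref{eq:path}, average over $i\sim w^*$, and use $w^*\in\mathcal P$ and $\ln N\le\Lambda$:
\[
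\Reg+\sum_t\lambda_tg_t\le\frac{7\Lambda}{2\mu}+3K\mu\sum_t(1+\lambda_t^2)=\frac{13}{2}A+\frac{\delta\mu}{2}\sum_t\lambda_t^2.
\]
Now apply Lemma~\ref{lem:damped} with $b=1$. Since $\mu T\le A$ and $1/\mu+\delta\mu T=A/\Lambda+6A\le7A$,
\[
\Reg+\frac{(V^+)^2}{14A}\le7A.
\]
Thus $\Reg\le7A$, and $(V^+)^2\le14A(7A+T)\le112AT$.
\end{proof}

\end{document}
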